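\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\begin{center}
{\Large\bf Inertial Navigation from Six Unlabeled Distances\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many reference points are needed to recover every position from distances when the receiver cannot tell which distance belongs to which point. The minimum is five in the plane, six in space, and $2n$ in every dimension $n\ge3$. Randomly placed points in space need seven. The saving comes from placing the points on a sphere with isotropic inertia, and this is forced when the points and their centroid are in general position. With sampled attitude, bounded acceleration and bounded sampling gaps, six unlabeled distances give a globally exponentially convergent strapdown observer. With five fixed reference points, no observer converges for all motions.
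\end{abstract}

\section{Introduction}

This paper finds the exact cost of removing the labels from the distance measurements in the inertial navigation observer of Zhao and Slotine \cite{zs}. The system is
\begin{equation}\label{sys}
\dot A=A[\omega]_\times,\qquad \dot v=A\gamma,\qquad \dot r=v,
\end{equation}
where $A$ is the attitude matrix, and the turn rate $\omega$ and acceleration $\gamma$ are known continuously. At discrete instants, the observer of \cite[Section 3.3]{zs} receives the attitude and the distances from $r$ to four non-coplanar reference points. Each position update is then contracting in the sense of \cite{ls}.

That update subtracts the squared distance to one named point from the squared distance to another. Echoes from identical reflectors carry no names. For a known \emph{layout} $a_1,\dots,a_m\in\R^n$, with repetitions allowed, they provide only
\[
s(r)=\text{the numbers } |r-a_1|^2,\dots,|r-a_m|^2 \text{ in nondecreasing order}.
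\]
Call the layout \emph{resolving} if $s$ is injective on $\R^n$. With $\bar a$ the centroid, call it \emph{isotropic} if $J=\sum_i(a_i-\bar a)(a_i-\bar a)^T$ is a multiple of the identity. Say that it is in \emph{general position} if no $n+1$ of the points $a_1,\dots,a_m,\bar a$ lie in a hyperplane.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] The smallest resolving layout has $3$ points for $n=1$, $5$ points for $n=2$, and $2n$ points for every $n\ge3$.
\item[(b)] For $n\ge2$, a resolving layout of $2n$ points in general position is isotropic and lies on a sphere whose center is not its centroid.
\item[(c)] For $n\ge2$, almost every layout of $2n+1$ points is resolving, and almost no smaller layout is.
\item[(d)] For $n\ge3$, the smallest layout satisfying $|r-r'|\le C|s(r)-s(r')|$, for some $C$ and all $r,r'$, has $2n+1$ points.
\end{enumerate}
\end{theorem}

Localization from unlabeled ranges is studied in \cite{wang}, and the analogous parameter for graphs in \cite{multiset}. We know of no earlier determination of the minimum. The closest sharp result is that of Unnikrishnan, Haghighatshoar and Vetterli \cite{uhv}, extended in \cite{tp}: $2n$ generic unlabeled \emph{linear} measurements determine every vector of $\R^n$. Squared distances are linear only in the $n+2$ dependent quantities $(1,r,|r|^2)$, so that theory gives neither bound in (a). Unlabeled distances within an unknown generic configuration are treated in \cite{bk,gtt,ggtz}.

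The sufficiency of $2n+1$ in (c) is a routine dimension count. The main points here are that this count can be beaten, and that no layout, however degenerate, beats it by more than one. A special design that beats a generic count is also known in phase retrieval \cite{vinzant}.

Section \ref{basic} constructs the layouts and Section \ref{lower} proves the lower bounds. Section \ref{ext} treats random layouts, disturbances and the observer. Section \ref{end} concludes, and the Appendix contains an averaging identity.

\section{Basic Construction}\label{basic}

Let $n\ge3$ and $m=2n$. We build resolving layouts in three steps. Below, $e_i$ are the coordinate vectors, $\one$ is the all-ones vector, and $(x\circ\pi)_i=x_{\pi(i)}$ for a permutation $\pi$.

\medskip\noindent{\bf First}, we choose a geometry in which the equations for an ambiguity are linear. We describe a layout by its space of affine dependencies, as in the Gale transform \cite{ziegler}.

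Let $\Lambda\subset\R^m$ be a subspace of dimension $n-1$ orthogonal to $\one$, and identify $U=(\Lambda+\R\one)^\perp$ isometrically with $\R^n$. Let $a_i$ and $g_i$ be the orthogonal projections of $e_i$ on $U$ and on $\Lambda$, and put $h_i=|g_i|^2$. Then $\sum a_i=0$, $J=I$, $|a_i|^2=1-1/m-h_i$, and $a_i\cdot u=u_i$ for $u\in U$. Impose
\begin{equation}\label{cubic}
\sum_i|g_i|^2g_i=0,
\end{equation}
which says that $h\perp\Lambda$. With $\bar h$ the mean of the $h_i$, the point $o=-\frac12(h-\bar h\one)$ then lies in $U$. The distance $R=|a_i-o|$ does not depend on $i$, and for $u\in U$,
\begin{equation}\label{dist}
|o+u-a_i|^2=R^2+|u|^2-h\cdot u-2u_i .
\end{equation}

Suppose $s(o+u)=s(o+u')$. Subtracting the mean over $i$ in (\ref{dist}) gives $u'=u\circ\pi$ for some $\pi$. In particular $|u|=|u'|$, so equality of the means reduces to $h\cdot u=h\cdot u'$. Thus $u$ lies in the linear space
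\[
K_\pi=\{x\in\R^m:\ x\perp\Lambda,\ \ x\circ\pi\perp\Lambda,\ \ h\cdot(x-x\circ\pi)=0\}.
\]
We claim that the layout is resolving provided
\begin{equation}\label{test}
K_\pi=\R\one\quad\text{for every $\pi$ with at most $n$ cycles},
\end{equation}
where fixed points count as cycles.

It suffices to show that $x\circ\pi=x$ on $K_\pi$ also when $\pi$ has $c>n$ cycles. Merging cycles by $c-n$ transpositions gives a permutation $\pi'$ with $n$ cycles. The map $x\mapsto x\circ\pi-x\circ\pi'$ has rank at most $c-n$, and its kernel meets $K_\pi$ inside $K_{\pi'}=\R\one$. Hence $\dim K_\pi\le c-n+1$. The vectors fixed by $\pi$ and orthogonal to $\Lambda$ form a subspace of $K_\pi$ of at least this dimension, so they fill $K_\pi$.

\medskip\noindent{\bf Second}, we find a connected family of solutions of (\ref{cubic}) that is invariant under relabeling.

In an orthonormal basis of $\Lambda$, the $g_i$ are the rows of an $m\times(n-1)$ matrix with orthonormal zero-sum columns, and (\ref{cubic}) consists of $n-1$ polynomial equations. Let $M$ be the set of solutions $\Lambda$ at which the derivative of these equations, along such matrices, is onto. It is a real-analytic manifold of dimension $n(n-1)-(n-1)=(n-1)^2$, on which permutations of the coordinates act.

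For a unit vector $w\in\R^n$, set
\[
\Lambda_w=\{(\xi_1,-\xi_1,\dots,\xi_n,-\xi_n)/\sqrt2:\ \xi\perp w\},
\]
and identify this space with $w^\perp$. Then $g_{2j-1}=-g_{2j}=b_j/\sqrt2$, where $b_j=e_j-w_jw$. So (\ref{cubic}) holds, with $h_{2j-1}=h_{2j}=(1-w_j^2)/2$.

If some coordinate $w_l$ vanishes, then $\Lambda_w\in M$. To see this, take the displacements $\delta g_{2j-1}=\delta g_{2j}=\alpha_j\in w^\perp$ with $\sum\alpha_j=0$. They are admissible, since their columns are orthogonal to $\one$ and to $\Lambda_w$. They change the left side of (\ref{cubic}) by
\[
\sum_jH_j\alpha_j,\qquad H_j=(1-w_j^2)I+2b_jb_j^T .
\]
If this map were not onto $w^\perp$, there would be a unit vector $\xi\perp w$ for which
\[
H_j\xi=(1-w_j^2)\xi+2\xi_jb_j
\]
does not depend on $j$. The inner product with $\xi$ shows that $2\xi_j^2-w_j^2$ is constant, and summing over $j$ shows that the constant is $1/n$. Thus $\xi_l\ne0$. But coordinate $l$ of $H_j\xi$ is $3\xi_l$ for $j=l$ and $(1-w_j^2)\xi_l$ for $j\ne l$, a contradiction.

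Because $n\ge3$, the unit vectors with a vanishing coordinate form a connected set. The corresponding $\Lambda_w$ therefore lie in one connected component $M_0$ of $M$. A permutation that preserves the pairing $\{1,2\},\{3,4\},\dots$ permutes these $\Lambda_w$, and so preserves $M_0$. The transposition $(2\,3)$ fixes $\Lambda_w$ for $w\propto(1,1,0,\dots,0)$, so it also preserves $M_0$. Together these generate all permutations.

\medskip\noindent{\bf Third}, we show that (\ref{test}) holds almost everywhere on $M_0$.

For each $\pi$, the condition $K_\pi=\R\one$ says that a matrix depending analytically on $\Lambda$ has its largest possible rank, $m-1$. If it holds at one point of $M_0$, it holds almost everywhere on $M_0$. By invariance, it is enough to check one permutation of each cycle type.

We use $\Lambda_w$ with $w\propto(1,2,0,\dots,0)$. There $x\in K_\pi$ means that both $x$ and $x'=x\circ\pi$ satisfy
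\begin{equation}\label{wit}
x_3-x_4=2(x_1-x_2),\qquad x_{2j-1}=x_{2j}\quad(3\le j\le n),
\end{equation}
and that $\ell(x)=\ell(x')$, where $\ell(x)=x_1+x_2+4(x_3+x_4)$. These equations also make sense for $n=2$. Call $\pi$ \emph{good} if they force $x$ to be constant.

For $n=2$, both $(1\,3)(2\,4)$ and $(1\,3\,2\,4)$ are good. Indeed (\ref{wit}) for $x$ and $x'$ gives $x_1=x_2$ and $x_3=x_4$, and then $\ell(x)=\ell(x')$ gives $x_1=x_3$.

The permutations in the following table are also good. After a constant is subtracted to make $x_5=0$, equations (\ref{wit}) for $x$ and $x'$ leave only the multiples of one vector, and for that vector $\ell(x)\ne\ell(x')$.
\[
\begin{array}{l|c|c|c|c}
\pi&(x_1,\dots,x_4)&(x'_1,\dots,x'_4)&\ell(x)&\ell(x')\\ \hline
(1\,2\,3)(4\,5\,6),\ n=3&(6,5,2,0)&(5,2,6,0)&19&31\\
(2\,3\,4\,6),\ n=3&(3,0,4,-2)&(3,4,-2,0)&11&-1\\
\iota,\ n\ge3\text{ odd}&(1,2,-1,1)&(0,-1,2,0)&3&7\\
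\iota,\ n\ge4\text{ even}&(0,0,1,1)&(1,1,0,0)&8&2
\end{array}
\]
Here $\iota=(2\,3)(4\,5)\cdots(2n\ 1)$. For $\iota$, the equations with $j\ge3$ say that $x_4,x_6,\dots,x_{2n},x_1$ has period two, and the two remaining equations determine $x_2$ and $x_3$.

Now let $\pi_0$ be good on $2n-2$ letters, and let $k=\pi_0(i)$. Extend $\pi_0$ either by $i\to2n-1\to2n\to k$, or by $i\to2n-1\to k$ with $2n$ fixed. In both cases the equations with $j=n$ give $x_{2n-1}=x_{2n}=x_k$. The other equations are then those of $\pi_0$, so the extension is good.

Finally, take a cycle type on $2n\ge6$ letters with at most $n$ cycles, other than the type of $\iota$. It has a cycle of length at least three. If it has a fixed point, delete that point and shorten the long cycle by one. Otherwise it has at most $n-1$ cycles, and we shorten the long cycle by two. Either operation reverses one of the extensions, and leaves at most $n-1$ cycles on $2n-2$ letters. For $n=3$ the result is $(4)$ or $(2,2)$, unless we started from $(3,3)$ or $(4,1,1)$, which are in the table. By induction, every required type has a good permutation.

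Hence almost every $\Lambda\in M_0$ gives a resolving layout of $2n$ points.

\medskip\noindent{\bf Remark 1}\ \ Almost all these layouts are in general position, so their points are distinct. For $w\propto(1,2,0,\dots,0)$, no nonzero vector of $\Lambda_w+\R\one$ is supported on the odd indices. No nonzero vector of $\Lambda_w$ is supported on the odd indices together with $2$. So at this point $n$ of the $a_i$ are linearly independent, and $n+1$ are affinely independent. Invariance and analyticity extend this to all subsets, almost everywhere.

\medskip\noindent{\bf Remark 2}\ \ In space the recipe is as follows. Take almost any solution $g\in\mathbb C^6$ of
\[
\sum g_j=\sum g_j^2=\sum|g_j|^2g_j=0
\]
near $(1,-1,-1,1,\sqrt{-2},-\sqrt{-2})$. Form a $6\times3$ matrix with orthonormal columns orthogonal to $\one$, ${\rm Re}\,g$ and ${\rm Im}\,g$. Its rows are the reference points. Condition (\ref{test}) is a finite rank test that certifies a particular choice.

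\section{Lower Bounds}\label{lower}

We now consider an arbitrary resolving layout, with the origin at its centroid. No isometry other than the identity can permute its points. In particular they affinely span $\R^n$. Section \ref{crit} gives a way to produce two positions with the same distances. Section \ref{few} excludes fewer than $2n$ points, Section \ref{exact} treats exactly $2n$, and Section \ref{plane} settles dimensions one and two.

\subsection{Ambiguous Positions}\label{crit}

Put $\beta_i=|a_i|^2/2$ and $y_i(d)=a_i\cdot d$. For a set $W$ of indices, let
\[
F_W=\{d:\ a_j\cdot d=0\text{ for all }j\notin W\}.
\]
For $0\ne d\in F_W$, the vector $y=y(d)$ is nonzero, is supported on $W$, and has zero sum. Say that $q\in\R^W$ \emph{closes} $y$ if the lists $(q_i+y_i)_{i\in W}$ and $(q_i-y_i)_{i\in W}$ are rearrangements of each other.

\begin{lemma}\label{amb}
Let $0\ne d\in F_W$, and let $q$ close $y(d)$. In a resolving layout, there is no $t\ne0$ such that $t\,z\cdot q=z\cdot\beta$ for all $z$ in
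\[
Z=\Big\{z\in\R^W:\ \sum z_i=0,\ \ \sum z_ia_i\in\R d\Big\}.
\]
\end{lemma}

\noindent{\it Proof.} The orthogonal complement of $Z$ consists of the vectors $(a_i\cdot p+c)_{i\in W}$ with $p\perp d$ and $c\in\R$. If $\beta-tq$ has this form on $W$, then
\[
|p\mp td-a_i|^2=|p|^2+t^2|d|^2+2c+2t(q_i\pm y_i),\qquad i\in W .
\]
Each remaining $a_j$ is equidistant from $p-td$ and $p+td$. Thus $s(p-td)=s(p+td)$. \hfill$\Box$

\medskip
Every ordering $\tau$ of $W$ gives a closing vector,
\begin{equation}\label{q}
q_i=\sum_{j\text{ before }i}y_j-\sum_{j\text{ after }i}y_j ,
\end{equation}
because $q_i-y_i$ and $q_i+y_i$ are twice the partial sums of $y$ just before and just after $i$. For this $q$,
\[
z\cdot q=B_\tau(z,y):=\sum_{j\text{ before }i}(z_iy_j-z_jy_i).
\]
On zero-sum vectors, the skew form $B_\tau$ depends only on the cyclic order. Reversing the order changes its sign. Swapping two neighbors $i,j$ changes it by $\pm2(z_iy_j-z_jy_i)$. So if $B_\tau(z,y)=0$ for all $\tau$, then $z$ and $y$ are linearly dependent.

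\subsection{Fewer than $2n$ Reference Points}\label{few}

Let $S$ index $n+1$ affinely independent points. For $d\in F_S$, let $z^S(d)$ be the unique zero-sum vector on $S$ with $\sum z_ia_i=d$.

\begin{lemma}\label{simplex}
In a resolving layout, $\dim F_S\le1$. If $0\ne d\in F_S$, then $z=z^S(d)$ and $y=y(d)$ satisfy one of the following.
\begin{enumerate}
\item[I.] $z\cdot\beta=0$, and $B_\tau(z,y)\ne0$ for every ordering $\tau$ of $S$.
\item[II.] $z\cdot\beta\ne0$, and $z=\mu y$ for some $\mu\ne0$. In this case $Jd=d/\mu$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.} Here $Z=\R z$. By Lemma \ref{amb}, exactly one of $z\cdot\beta$ and $B_\tau(z,y)$ vanishes, for each $\tau$. This gives I or II, since $Jd=\sum y_ia_i$.

Next suppose that $\sum_{i\in E}y_i=0$ for a subset $E\subset S$. Apply (\ref{q}) separately on $E$ and on $S\setminus E$, and add an arbitrary constant on $E$. The result still closes $y$. If $\sum_Ez_i\ne0$, the constant can be chosen so that $z\cdot q=z\cdot\beta$, contrary to Lemma \ref{amb}. So the linear form $\sum_Ez_i$ on $F_S$ vanishes wherever $\sum_Ey_i$ does, and is therefore a multiple of it.

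In particular $z_i=\mu_iy_i$ on $F_S$. Taking $E=\{i,j\}$ gives $\mu_i=\mu_j$ whenever the forms $y_i,y_j$ are independent.

Assume $\dim F_S\ge2$. The $y_i$ span the dual of $F_S$, so any two proportional nonzero forms are both independent of some third one. Hence $z=\mu y$ throughout $F_S$, with a single $\mu$. Choose $0\ne d\in F_S$ with $z^S(d)\cdot\beta=0$. Then also $B_\tau(z,y)=0$, and neither I nor II holds. \hfill$\Box$

\medskip
Since $\dim F_S\ge n-(m-n-1)$, every resolving layout has $m\ge2n$. With Section \ref{basic}, this proves Theorem \ref{main}(a) for $n\ge3$.

\subsection{Exactly $2n$ Reference Points}\label{exact}

Let $n\ge2$ and $m=2n$, and let the resolving layout be in general position. Then any $n$ of the $a_i$ are linearly independent, and any $n+1$ are affinely independent. We prove Theorem \ref{main}(b).

\medskip\noindent{\bf First}, the points lie on a sphere. Suppose not, and let $W$ index $n+2$ points that lie on no common sphere. Their affine dependency $\lambda\in\R^W$ is unique up to scale, and $\lambda\cdot\beta\ne0$.

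For $d$ in the plane $P=F_W$, let $z(d)$ be the unique zero-sum vector on $W$ with $\sum z_ia_i=d$ and $z\cdot\beta=0$. For $d,d'\in P$,
\begin{equation}\label{ip}
\lambda\cdot y(d)=0,\qquad z(d)\cdot y(d')=d\cdot d',\qquad y(d)\cdot y(d')=d^TJd' .
\end{equation}
For each cyclic order $\tau$ of $W$, define a quadratic and a linear form on $P$,
\[
Q_\tau(d)=B_\tau(z(d),y(d)),\qquad L_\tau(d)=B_\tau(\lambda,y(d)).
\]
The space $Z$ is spanned by $z(d)$ and $\lambda$. So by Lemma \ref{amb}, $Q_\tau(d)=0$ implies $L_\tau(d)=0$.

Call $\tau$ \emph{regular} if $L_\tau\not\equiv0$. In that case $Q_\tau$ vanishes on at most one line, and has a constant sign elsewhere, which we call the sign of $\tau$. Regular orders exist, because $\lambda$ and $y(d)$ are independent for $d\ne0$.

We claim that
\begin{equation}\label{irr}
\text{some irregular order $\tau$ has } Q_\tau\not\equiv0 .
\end{equation}
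Choose $d,d'\in P$ with $y(d)\cdot y(d')=0$, both outside the zero set of one regular $Q_\tau$. If (\ref{irr}) failed, the average of $Q_\tau(d)Q_\tau(d')$ over $\tau$ would be positive. By (\ref{ip}) and identity (\ref{avg}) of the Appendix, that average is $-\frac13(d\cdot d')^2$. This proves (\ref{irr}).

By general position, every $\lambda_i$ is nonzero, and the forms $y_i$, $i\in W$, are pairwise independent on $P$. Swapping neighbors $i,j$ therefore changes $L_\tau$ by a nonzero form, namely $\pm2(\lambda_iy_j-\lambda_jy_i)$.

Let $d_i$ span the kernel of $y_i$ in $P$, and apply Lemma \ref{simplex} to $S=W\setminus\{i\}$. We have $z^S(d_i)=z(d_i)+c_i\lambda$ for some $c_i$, so each index has one of two types.
\begin{itemize}
\item In type I, $c_i=0$ and $z_i(d_i)=y_i(d_i)=0$. So $Q_\tau(d_i)$ is nonzero and does not depend on where $i$ stands in $\tau$.
\item In type II, $c_i\ne0$ and $z(d_i)=\mu_iy(d_i)-c_i\lambda$. So $Q_\tau(d_i)=-c_iL_\tau(d_i)$.
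\end{itemize}

\emph{Suppose at most one index has type II.} Two regular orders that differ only in the place of a type I index have the same sign. This covers any two regular orders related by one swap.

If $\tau$ is irregular, all $n+2$ orders obtained from it by one swap are regular. The two swaps involving a given type I index produce the same sign. Going around the cycle, we see that all $n+2$ orders have the same sign.

Thus the regular orders along any sequence of swaps all have the same sign. But swaps lead from a regular order to its reverse, which is regular with the opposite sign. This is a contradiction.

\emph{Suppose two indices $i,j$ have type II.} If $\mu_i=\mu_j$, then $z(d)=\mu_iy(d)-c(d)\lambda$ on $P$ for a linear form $c$. Hence $Q_\tau=-cL_\tau$, contrary to (\ref{irr}).

If $\mu_i\ne\mu_j$, then $d_i,d_j$ are eigenvectors of $J$ with different eigenvalues, so $y(d_i)\cdot y(d_j)=0$. The number
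\[
c_ic_jL_\tau(d_i)L_\tau(d_j)=Q_\tau(d_i)Q_\tau(d_j)
\]
is nonnegative for regular $\tau$ and zero for irregular $\tau$. Its average is zero by (\ref{ip}) and (\ref{avg}). Hence $L_\tau(d_i)L_\tau(d_j)=0$ for every $\tau$.

Start from an irregular order, which exists by (\ref{irr}). Swapping $i$ with its successor makes $L$ nonzero at $d_i$, and therefore zero at $d_j$. That successor is not $j$, since swapping $i$ and $j$ would make $L$ nonzero at both. Likewise the successor of $j$ is not $i$, and swapping it with $j$ makes $L$ nonzero at $d_j$ and zero at $d_i$. These two swaps are disjoint, and performing both makes $L$ nonzero at both points. This contradiction shows that the layout lies on a sphere.

\medskip\noindent{\bf Second}, the center $o$ of the sphere is not the centroid. The $n$ vectors $a_{2j-1}+a_{2j}$ sum to zero, so some $d\ne0$ is orthogonal to all of them. Whenever $\{i,k\}=\{2j-1,2j\}$,
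\begin{equation}\label{pair}
|td-a_i|^2-|-td-a_k|^2=|a_i|^2-|a_k|^2\qquad\text{for all }t .
\end{equation}
If $o=0$, the right side vanishes and $s(d)=s(-d)$.

\medskip\noindent{\bf Third}, the layout is isotropic. Since $\beta_i-a_i\cdot o$ is constant, $z^S(d)\cdot\beta=d\cdot o$. By Lemma \ref{simplex}, a line orthogonal to $n-1$ of the $a_i$ is either orthogonal to $o$ or an eigenline of $J$.

Let $f_1,\dots,f_n$ be the basis dual to $a_1,\dots,a_n$, numbered so that $f_1\cdot o\ne0$. For $j\ne1$, the plane spanned by $f_1,f_j$ is orthogonal to $n-2$ of the points. The other $n+2$ points cut out distinct lines in this plane, and at most one of these lines is orthogonal to $o$. So the plane contains three eigenlines and lies in one eigenspace. All these planes contain $f_1$, and together they span $\R^n$. Hence $J$ is a multiple of the identity, which proves Theorem \ref{main}(b).

\subsection{The Line and the Plane}\label{plane}

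On the line, two points have a mirror symmetry. Three points with $\sum a_i=0$ and $\sum a_i^3\ne0$ are resolving: the mean of $s(r)$ gives $r^2$, and its variance then gives $r\sum a_i^3$.

In the plane, five points suffice by Section \ref{random}. Suppose four points are resolving, with no assumption of general position.

They lie on a circle. Otherwise the argument leading to (\ref{irr}) applies unchanged, with $W=\{1,2,3,4\}$ and $P=\R^2$, and gives an irregular $\tau$. The vectors $y(d)$ and $\lambda$ span the zero-sum vectors, so $B_\tau(\cdot,\lambda)$ vanishes on all of these. For neighbors $i,j$ we have $B_\tau(e_i-e_j,\lambda)=\pm(\lambda_i+\lambda_j)$. Thus $\lambda\propto(1,-1,1,-1)$ in the order $\tau$. The points then form a parallelogram, which has a central symmetry.

They are also in general position. Suppose some $d\ne0$ were orthogonal to two of them, say $a_1,a_2$. It would then be orthogonal to $p=(a_3+a_4)/2$. The positions $p\pm d$ would be equidistant from $a_1$ and from $a_2$, and would exchange their distances to $a_3,a_4$. So the $a_i$ are pairwise independent, and being distinct points of a circle, no three are collinear.

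Theorem \ref{main}(b) now applies. Regard the points as complex numbers on the unit circle, with elementary symmetric functions $\sigma_1,\dots,\sigma_4$. The centroid is not the center, so after a rotation $\sigma_1>0$. Isotropy means $\sum(a_i-\sigma_1/4)^2=0$, that is, $\sigma_2=3\sigma_1^2/8$. The relations $\bar\sigma_k=\sigma_{4-k}/\sigma_4$ then give $\sigma_4=1$ and $\sigma_3=\sigma_1$. So the points are the roots of a real polynomial, and conjugation permutes them. This contradiction completes Theorem \ref{main}(a).

\section{Extensions}\label{ext}

Section \ref{random} treats layouts chosen at random, Section \ref{noise} measurement errors, and Section \ref{obs} the navigation system (\ref{sys}). All dimension counts below concern semialgebraic sets.

\subsection{Random Layouts}\label{random}

Let $n\ge2$, and fix a permutation $\pi$. Consider the solutions of
\[
|r-a_i|=|r'-a_{\pi(i)}|\quad(1\le i\le m),\qquad r\ne r' .
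\]
Once $r$, $r'$ and the $m$ distances are given, each $a_i$ lies on two spheres with different centers, hence in a set of dimension at most $n-2$. So the non-resolving layouts have dimension at most $2n+m+m(n-2)$. This is less than $mn$ when $m=2n+1$.

For $m=2n$, Theorem \ref{main}(b) shows that a resolving layout is isotropic or fails to be in general position. Both conditions define null sets. With Section \ref{few}, this proves Theorem \ref{main}(c).

\subsection{Measurement Disturbances}\label{noise}

Take a layout from Section \ref{basic} that satisfies (\ref{test}), and put $\epsilon=|s(o+u)-s(o+u')|$. By (\ref{dist}), some $\pi$ has $|u'-u\circ\pi|\le\epsilon/2$, so $|u|$ and $|u'|$ differ by at most $\epsilon/2$. Comparing means then gives $|h\cdot(u-u')|\le\epsilon(1+|u|+|u'|)$.

The linear map $(u,u')\mapsto(u'-u\circ\pi,\ h\cdot(u-u'))$ on $U\times U$ vanishes only where $u=u'$. So $u-u'$ is a linear function of its value. There are finitely many $\pi$, and therefore
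\begin{equation}\label{stab}
|r-r'|\le C\,(1+|r|+|r'|)\,|s(r)-s(r')| .
\end{equation}
On a bounded region, position errors are thus at most proportional to measurement errors.

No layout of $2n$ points satisfies (\ref{stab}) without a growing factor. Indeed (\ref{pair}) holds for any such layout centered at the origin, and shows that $|s(td)-s(-td)|$ stays bounded as $t\to\infty$.

One more point removes the factor. Let $n\ge3$, and take $m=2n+1$ points on the unit sphere. We claim that for almost every choice, and every $\pi$, the equations
\begin{equation}\label{sph}
a_i\cdot r=a_{\pi(i)}\cdot r'+c\qquad(1\le i\le m)
\end{equation}
force $r=r'$. Write $t_i=a_i\cdot r$ and count the exceptional layouts.

If $r,r'$ are independent, then $(r,r',c)$ has $2n$ parameters up to scale, and $t$ has $m$. Given these, each $a_i$ lies in a set of dimension at most $n-3$.

Otherwise, after exchanging roles and scaling, $|r|=1$ and $r'=\theta r$ with $\theta\ne1$. The zero-sum part $t^0$ of $t$ satisfies $t^0=\theta\,t^0\circ\pi$. Comparing norms gives $t^0=0$ or $\theta=-1$, so $t^0\circ\pi=-t^0$. Since $\pi$ has at most $n$ even cycles, $t$ has at most $n+1$ parameters. The vector $r$ has $n-1$, and each $a_i$ then has at most $n-2$.

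Both counts give at most $2n+m(n-2)<m(n-1)$, which proves the claim.

On the unit sphere, the zero-sum part of $(|r-a_i|^2-|r'-a_{\pi(i)}|^2)_i$ is linear in $(r,r')$. By the claim it vanishes only where $r=r'$. As before, this gives $|r-r'|\le C|s(r)-s(r')|$, and proves Theorem \ref{main}(d).

\subsection{The Observer}\label{obs}

Return to (\ref{sys}), with $\gamma$ bounded and sampling times $t_k\to\infty$ whose gaps are at most $T$. At $t_k$ we receive the attitude and the unlabeled distances to a known resolving layout of six points. The layout may vary with $k$. Let $D_k$ send a measured list to a position whose list is nearest to it, and let $\rho_k$ be the position so obtained. With exact data, $\rho_k=r(t_k)$.

We use the hierarchy of \cite{zs}, with the attitude estimate in $\R^{3\times3}$. Between samples, $(\hat A,\hat v,\hat r)$ follows (\ref{sys}). For $k\ge1$ and a gain $0<\kappa<1$, set
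\[
\left\{
\begin{array}{l}
\hat A^+=\kappa\hat A^-+(1-\kappa)A(t_k),\\[1ex]
\hat v^+=\hat v^-+\dfrac{1}{t_k-t_{k-1}}\Big(\rho_k-\rho_{k-1}-\displaystyle\int_{t_{k-1}}^{t_k}\hat v\,dt\Big),\\[2ex]
\hat r^+=\kappa\hat r^-+(1-\kappa)\rho_k .
\end{array}
\right.
\]
The last line is the nonlinear update of \cite[Section 3.3]{zs} with gain function $-(1-\kappa)D_k$, and it gives $\delta\hat r^+=\kappa\,\delta\hat r^-$.

With exact data, the Frobenius norm of $\hat A-A$ is constant between samples and is multiplied by $\kappa$ at each one. The velocity update subtracts from $\hat v-v$ its mean over the preceding interval. What remains is at most $T\sup|\gamma|$ times the attitude error on that interval, hence $O(\kappa^k)$. The position error is then $O(k\kappa^k)$. All errors tend to zero exponentially, from every initial condition.

Now take five or fewer reference points. By Theorem \ref{main}(a), two positions $r\ne r'$ have the same list. If the points are fixed, vehicles at rest at $r$ and $r'$ with the same attitude produce identical data forever. No observer, whatever its memory, converges for both.

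If the points move, such a pair still exists at each instant. Any position update that leaves a correct estimate unchanged must fix both $r$ and $r'$ when given their common list. So it is not a strict contraction in any metric.

\medskip\noindent{\bf Remark 3}\ \ Fewer points can suffice over several instants if the motion is sufficiently exciting. The mean of $s(r)$ gives the distance to the centroid, to which single-range observers such as \cite{hs} apply. The bounds above concern convergence for all motions, and contraction at each measurement.

\section{Concluding Remarks}\label{end}

Removing the labels raises the four reference points of \cite{zs} to exactly six. It raises them to exactly seven if the points are placed at random, or if the error bound in terms of squared distances must be uniform over all of space.

The six-point layouts are obtained as almost all members of a four-parameter family of shapes. We have not computed numerical coordinates or optimized the constant in (\ref{stab}). For $n\ge3$, we also leave open whether Theorem \ref{main}(b) holds without general position. The minimum in Theorem \ref{main}(a) does not depend on that assumption.

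\section*{Appendix}

For zero-sum vectors $z,y,z',y'$ and a uniformly random ordering $\tau$,
\begin{equation}\label{avg}
\mathbb E\,B_\tau(z,y)B_\tau(z',y')=\tfrac13\big[(z\cdot z')(y\cdot y')-(z\cdot y')(y\cdot z')\big].
\end{equation}
To prove this, write $B_\tau(z,y)=\sum_{i,j}\varepsilon_{ij}z_iy_j$, where $\varepsilon_{ij}$ is $1$, $0$ or $-1$ as $j$ precedes, equals or follows $i$.

For distinct $i,j,l$ we have $\mathbb E\,\varepsilon_{ij}^2=1$. We also have $\mathbb E\,\varepsilon_{ij}\varepsilon_{il}=1/3$, because $i$ lies between $j$ and $l$ with probability $1/3$. Disjoint pairs are uncorrelated. With antisymmetry, this gives
\[
3\,\mathbb E\,\varepsilon_{ij}\varepsilon_{kl}=\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}+\delta_{ik}+\delta_{jl}-\delta_{il}-\delta_{jk}
\]
for all indices. Multiply by $z_iy_jz'_ky'_l$ and sum. Each of the last four terms contains the sum of a zero-sum vector as a factor, and the first two give (\ref{avg}).

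\end{document}
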